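\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{{\mathcal A}}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\medskip\noindent{\large\sc #1.}\ }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{Ghirlanda--Guerra identities for a bounded number of replicas.\\
Almost sure ultrametricity at fixed resolution.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ghirlanda--Guerra identities prescribe, for every $s$, the conditional
law of the overlap between one of $s$ replicas and an added one. Taken all
together they imply ultrametricity. Suppose that they are known only for
$s\le S$. For every overlap distribution $\rho$ and every $\delta>0$, we
prove that there is a finite $S=S(\rho,\delta)$ for which triangles
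violating ultrametricity by $\delta$ have probability exactly zero. If
these identities hold only approximately, the probability is at most a
constant times their error. Thus, when $\rho$ has finite support, finitely
many replicas force exact ultrametricity. When $\rho$ is carried by $[0,1]$
and its support contains an interval, we show that no finite number does.
The proof gives no explicit value of $S$.
\end{abstract}

\section{Introduction}
This paper asks how much of the ultrametric structure of spin glasses
\cite{mpv} is already contained in the relations among a bounded number of
real replicas.

Let $\sigma^1,\sigma^2,\ldots$ be configurations of $N$ Ising spins, sampled
independently from the same random Gibbs state. Their overlaps are
$q_{ij}=N^{-1}\sigma^i\cdot\sigma^j$. We write $\PP$ and $\EE$ for the joint
average over the samples and the disorder. The matrix $(q_{ij})$ is positive
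semidefinite, has unit diagonal, and its law is invariant under permutations
of the replicas. Any random symmetric matrix with these three properties,
finite or infinite, will be called an \emph{overlap matrix}. We denote by
$\A_s$ the $\sigma$-algebra generated by the overlaps among the first $s$
replicas.

Ghirlanda and Guerra \cite{gg} deduced from the self-averaging of suitable
energies that, in the thermodynamic limit,
\begin{equation}\label{gg}
\PP(q_{i,s+1}\in\cdot\mid\A_s)=\frac1s\Big(\rho+
\sum_{j\le s,\ j\ne i}\delta_{q_{ij}}\Big),\qquad i\le s,
\end{equation}
where $\rho$ is the law of one overlap. Parisi's solution satisfies
\eqref{gg} and is ultrametric, that is, $q_{23}\ge\min(q_{12},q_{13})$
almost surely. It can be described as follows \cite{bs,book}. Put
$t_{ij}=e^{-\tau_{ij}}$, where $\tau_{ij}$ is the time at which $i$ and $j$
merge in the Bolthausen--Sznitman coalescent. The array $t$ is ultrametric
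and satisfies \eqref{gg} with the uniform law on $[0,1]$. If $\varphi$ is
the quantile function of $\rho$, we call the law of
$(\varphi(t_{ij}))_{i\ne j}$ the \emph{Parisi law}.

It is now known that \eqref{gg}, assumed for all $s$, implies
ultrametricity. For finitely many overlap values this was proved by
Panchenko \cite{pan10,pan11} and Talagrand \cite{tal}, after related work of
Arguin and Aizenman \cite{aa}. The general case is Panchenko's theorem
\cite{pan13}. These proofs use arbitrarily many replicas, even when $\rho$
consists of three atoms. By compactness, Panchenko's theorem shows that the
identities for $s\le S$ make a violation of given size improbable when $S$
is large. It does not show that the violation ever becomes impossible, and
it supplies no rate. Jagannath's quantitative decomposition into clusters
\cite{jag} takes such a rate as a hypothesis. Parisi and Ricci-Tersenghi
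\cite{prt} argue with a small number of replicas, under an additional
assumption of separability.

To pose the question precisely, fix a probability measure $\rho$ on
$[-1,1]$. For an overlap matrix on at least $S+1$ replicas, define
\begin{equation}\label{Delta}
\Delta_S=\max_{1\le s\le S}\ \sup_I\ \EE\Big|\,s\,\PP(q_{1,s+1}\in I\mid\A_s)
-\rho(I)-\sum_{j=2}^s\one(q_{1j}\in I)\Big|,
\end{equation}
where $I$ runs over intervals. Thus $\Delta_S=0$ means that \eqref{gg} holds
for $s\le S$. We prove that for every $\rho$ and $\delta>0$ there is an
integer $S=S(\rho,\delta)$ such that
\begin{equation}\label{main}
\PP\big(q_{23}\le\min(q_{12},q_{13})-\delta\big)\le S\,\Delta_S .
\end{equation}
So a finite part of the hierarchy \eqref{gg} forbids these triangles
altogether, and the dependence on the error is linear. If $\rho$ has finite
support, we obtain exact ultrametricity by taking for $\delta$ the smallest
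gap.

The difficulty is that the triangles to be excluded may be arbitrarily rare.
After conditioning on such a triangle, its three vertices are no longer
typical samples from the Gibbs state. We borrow from \cite{pan13} the idea
of duplicating a replica and the barycentre inequality that follows from it,
but the duplication argument of that paper does not apply to these vertices.
We recover it for two of them through a negative moment estimate. The third
vertex is never duplicated, and is dealt with by a counting argument.

Section two constructs the conditioned system and proves the moment
estimate. Section three proves \eqref{main} and derives the Parisi law for
finitely supported $\rho$. Section four treats finite spin systems, for
violations across thresholds lying outside the support of $\rho$. Section
five shows that $\delta$ cannot be taken to be zero when the support
contains an interval. We close with some open points.

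\section{Consequences of a non-ultrametric triangle}
Fix $\rho$ and two thresholds $-1\le\alpha<\beta\le1$, and let
\[
T=\{q_{12}\ge\beta,\ q_{13}\ge\beta,\ q_{23}\le\alpha\}.
\]
Our aim is to find $S\ge2$ such that every overlap matrix on $S+1$ replicas
satisfies
\begin{equation}\label{aim}
\PP(T)\le S\Delta_S .
\end{equation}
If $\rho([-1,\alpha])=0$, then $\PP(T)\le\Delta_1$ and there is nothing to
prove. We therefore assume $\rho([-1,\alpha])>0$. We also suppose that
\eqref{aim} fails for every $S$, so that there are laws $\PP_S$ with
$\PP_S(T)>0$ and $\Delta_S/\PP_S(T)\to0$.

We pass to the limit in the conditional laws $\PP_S(\,\cdot\mid T)$. Since
they may concentrate near the thresholds, we must record on which side each
overlap falls. Call an overlap \emph{low} if it is at most $\alpha$,
\emph{high} if it is at least $\beta$, and \emph{middle} otherwise. Regard
it accordingly as a point of the disjoint union
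\[
E=[-1,\alpha]\sqcup[\alpha,\beta]\sqcup[\beta,1],
\]
whose three pieces carry these labels, and regard $\rho$ as a measure on $E$
in the same way. Inequalities between overlaps will always refer to their
numerical values. The space $E$ is compact, and events defined by the labels
of finitely many overlaps, such as $T$, are both open and closed.

Along a subsequence the conditional laws converge to the law of an infinite
$E$-valued array. Until we reach a contradiction in section three, $\PP$ and
$\EE$ refer to this limit. We call replicas $2$ and $3$ the \emph{legs},
replicas $4,5,\ldots$ \emph{fresh}, and we put
\[
L=\{j\ne1,3:\ q_{1j}\text{ is high and }q_{3j}\text{ is low}\}.
\]
This is the set of replicas that could play the part of replica $2$ in $T$.
The limit has four properties.
\begin{itemize}
\item[(A)] Almost surely all finite blocks are positive semidefinite with
unit diagonal, $q_{23}$ is low, and $q_{12},q_{13}$ are high and belong to
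$\supp\rho$.
\item[(B)] The law is invariant under finite permutations of the fresh
replicas, and under the exchange of the legs.
\item[(C)] Identity \eqref{gg} holds on $E$ for all $s\ge3$.
\item[(D)] For fresh $j$, the restriction of the law to $\{j\in L\}$ is
invariant under the exchange of $2$ and $j$.
\end{itemize}
For the statement about the support in (A), note that an open interval $I$
with $\rho(I)=0$ has $\PP_S(q_{12}\in I\mid T)\le\Delta_S/\PP_S(T)$. The rest
of (A), together with (B) and (D), holds before the limit and is preserved
by it. In (D) we use the symmetry of $T\cap\{j\in L\}$ in $2$ and $j$.

For (C), let $F$ be a continuous function of the overlaps among $s\ge3$
replicas, with $|F|\le1$, and let $f$ be continuous on $E$. We have
$T\in\A_s$, and $f$ is uniformly within $\epsilon$ of a step function. Hence
\[
\Big|\EE_S\Big[F\Big(sf(q_{i,s+1})-\rho(f)-\sum_{j\le s,\,j\ne i}f(q_{ij})\Big)
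\Bigm|T\Big]\Big|\le2s\epsilon+C_{f,\epsilon}\frac{\Delta_S}{\PP_S(T)} .
\]
Letting $S\to\infty$ and then $\epsilon\to0$ gives (C). By (B), the identity
also holds with any finite set containing $1,2,3$ in place of
$\{1,\ldots,s\}$.

We shall show that no law satisfies (A)--(D). Put
$\pi=\rho([-1,\alpha])+\rho([\beta,1])\le1$. Since the first term is
positive, we can fix $\beta'\in(\alpha,\beta)$ and $p$ such that
\begin{equation}\label{p}
\rho((\beta',1])<p<\pi .
\end{equation}
The first step is to show that $L$ is seldom small.

\head{lemma 1} \emph{Let $N_k$ be the number of members of $L$ among $k$
given fresh replicas. Then}
\begin{equation}\label{Nk}
\EE\,\frac1{1+N_k}\le\frac{3}{\pi-p}\,k^{-p}.
\end{equation}

\head{proof} For fresh $j$ put
$\ell_j=\one(q_{1j}\text{ is high})-\one(q_{3j}\text{ is not low})$, so that
$\ell_j=1$ exactly when $j\in L$. By de Finetti's theorem the $\ell_j$ are
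conditionally independent with a common random law. Let $x$ be the mass that
this law gives to $1$, and $m$ its mean. Then $m\le x\le1$. Applying (C) to
rows $1$ and $3$, we find
\[
s\,\EE(\ell_{s+1}\mid\A_s)=\pi+\sum_{j=4}^s\ell_j .
\]
Take $s=k+3$ and integrate over the event $\ell_4=\cdots=\ell_s=1$. The
result is $(k+3)\EE(x^km)=(\pi+k)\EE(x^k)$ for all $k\ge0$. Therefore
\begin{equation}\label{stein}
\EE\big[xh'(x)(1-m)+(\pi-3m)h(x)\big]=0
\end{equation}
for polynomials $h$, and by approximation for $h\in C^1[0,1]$. (This is an
infinitesimal form of the invariance principle of \cite{pan13}.)

Choose $h(x)=(x+\epsilon)^{-p}$. Then $xh'\ge-ph$ and $mh\le xh\le1$, so
\eqref{stein} gives
\[
(\pi-p)\,\EE h(x)\le(3-p)\,\EE[mh(x)]\le3 .
\]
Letting $\epsilon\to0$ we get $\EE x^{-p}\le3/(\pi-p)$. Finally, given $x$,
the variable $N_k$ is binomial, and the mean of $1/(1+N_k)$ is at most
$\min(1,1/(kx))\le(kx)^{-p}$.\done

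\section{Duplicated replicas and the linear bound}
Call a finite set of replicas \emph{admissible} if it contains replica $1$
and at least one leg. Every member of such a set, other than $1$, can be
duplicated in the following sense. The freedom to omit one leg will be
essential.

\head{lemma 2} \emph{Let $X$ be admissible, and let $A$ belong to the
support of the law of the numerical matrix $(q_{jl})_{j,l\in X}$. Let
$i\in X\setminus\{1\}$, and let $c\ge\beta'$ satisfy $A_{ij}\le c$ for all
$j\in X\setminus\{i\}$. Then, for fresh $i'\notin X$, the support on
$X\cup\{i'\}$ contains an extension of $A$ with}
\[
A_{i'j}=A_{ij}\quad(j\in X\setminus\{i\}),\qquad A_{ii'}\le c .
\]

\head{proof} For $\eta>0$ let $U$ be the event that $|q_{jl}-A_{jl}|<\eta$
for all $j,l\in X$. It has positive probability. Say that a replica $y$ is an
\emph{imitator} if $|q_{yj}-A_{ij}|<\eta$ for all $j\in X\setminus\{i\}$, and
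that $y\ne i$ is \emph{close} if $q_{iy}\ge c+\eta$. On $U$, replica $i$ is
an imitator and no member of $X$ is close.

Suppose the conclusion false. Since the support is compact, we can then fix
$\eta$ so small that, almost surely on $U$, every fresh imitator outside $X$
is close. Put $\gamma=\rho([c+\eta,1])$. By \eqref{p}, $\gamma<p<1$.

If $X$ omits a leg, and this leg is almost surely close on $U$, put $d=1$
and $U'=U$. Otherwise put $d=0$, and let $U'$ be the part of $U$ on which no
leg is close. In both cases $\PP(U')>0$, and on $U'$ exactly $d$ of the
$n\ge3$ members of $X\cup\{2,3\}$ are close. Take a set $Y$ of $k$ fresh
replicas outside $X$. Let $W$ be the event that $U'$ occurs and no member of
$Y$ is close. Repeated use of (C) in row $i$ gives
\begin{equation}\label{lower}
\PP(W)=\PP(U')\prod_{j=0}^{k-1}\Big(1-\frac{d+\gamma}{n+j}\Big)
\ge c_0\,k^{-d-\gamma},
\end{equation}
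with $c_0>0$ independent of $k$. On $W$, replica $i$ is almost surely the
only imitator in $Y\cup\{i\}$. We use this to bound $\PP(W)$ from above.

If $i$ is fresh and $d=0$, exchangeability of $Y\cup\{i\}$ gives
$\PP(W)\le1/(k+1)$.

If $i$ is fresh and $d=1$, we may assume by (B) that the omitted leg is $2$.
For $y\in Y$, the event $U$ involves neither $2$ nor $y$, so (D) gives
\[
\PP(U,\ y\in L,\ y\text{ not close})=\PP(U,\ y\in L,\ 2\text{ not close})=0 .
\]
Thus on $W$ at most one member of $Y\cup\{i\}$ lies in $L$. This last
condition is symmetric in $Y\cup\{i\}$. By exchangeability and \eqref{Nk},
\[
\PP(W)\le\frac{\PP(N_{k+1}\le1)}{k+1}=O(k^{-1-p}).
\]

If $i$ is a leg, we may assume $i=2$. Here $d=0$, because
$q_{23}\le\alpha$. Put $J=\{2\}\cup(Y\cap L)$. By (D), conditionally on $J$,
all its members have the same probability of being its only imitator. Hence
$\PP(W)\le\EE(1/|J|)=O(k^{-p})$ by \eqref{Nk}.

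Each of the three bounds contradicts \eqref{lower} for large $k$.\done

We now use positivity, as in \cite{pan13}. Let $X$ be admissible, let
$i,j,l\in X$ be distinct with $i,j\ne1$, and let $c\ge\beta'$ bound from above
all overlaps of $i$ and of $j$ with other members of $X$. Then
\begin{equation}\label{geom}
(q_{il}-q_{jl})^2\le2(c-q_{ij}).
\end{equation}
Indeed, start from any matrix in the support on $X$, and apply Lemma 2
repeatedly until there are $M$ copies of $i$ and $M$ copies of $j$.
Represent the resulting matrix by unit vectors. Overlaps within each group
of copies are at most $c$, and those between the groups equal $q_{ij}$. The
squared distance between the two barycentres is therefore at most
$2(c-q_{ij})+2(1-c)/M$. Their scalar products with the vector of $l$ are
$q_{il}$ and $q_{jl}$, so \eqref{geom} follows from the Schwarz inequality as
$M\to\infty$. Being a property of the support, \eqref{geom} holds almost
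surely for all choices of $X,i,j,l,c$ at once.

One consequence will be used several times. Let $v$ be a leg and $c=q_{1v}$.
Let $y,z\notin\{1,v\}$ be distinct, let $\eta>0$, and suppose that
\begin{equation}\label{nearhyp}
q_{1y}\le c,\qquad q_{1z}\le c+\eta,\qquad q_{vy}<c-\eta\le q_{vz}.
\end{equation}
Then
\begin{equation}\label{near}
q_{1z}\ge c-2\sqrt\eta,\qquad q_{yz}\le q_{vy}+2\sqrt\eta .
\end{equation}
To see this, take $X=\{1,v,y,z\}$ and $c'=\max(q_{vz},c+\eta)$. If
$q_{yz}>c'$, then \eqref{geom} for the pair $y,z$, with bound $q_{yz}$, gives
$q_{vy}=q_{vz}$, against \eqref{nearhyp}. So $c'$ bounds all overlaps of $v$
and $z$ in $X$. Since $c'-q_{vz}\le2\eta$, inequality \eqref{geom} for the
pair $v,z$ gives \eqref{near}.

From now on $c=q_{12}$. We claim that for $s=3$ or $s=4$ there are an event
in $\A_s$ of positive probability, and an $\A_s$-measurable level $r<c$, such
that almost surely on this event:
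\begin{itemize}
\item[(a)] for $3\le j\le s$ we have $q_{2j}<r$ and $q_{1j}\le c$, and all
overlaps within $\{1,\ldots,s\}\setminus\{2\}$ are at least $r$;
\item[(b)] if $q_{s,s+1}\ge r$, then $q_{1,s+1}\ge r$.
\end{itemize}
Fix $\kappa\in(0,1)$ so small that $\mu=2\sqrt\kappa$ satisfies
\[
\alpha+\mu+2\sqrt\mu<\beta'<\beta-\mu .
\]
There are three cases.

\emph{First case: $\PP(q_{13}<c)>0$.} On this event take $s=3$ and
$r=q_{13}$. Property (a) is clear. If $q_{34}\ge r>q_{14}$, then \eqref{geom}
in $X=\{1,3,4\}$, with bound $q_{34}$, gives $q_{14}=q_{13}=r$, which is
absurd. This proves (b).

If the first case does not occur, then $q_{13}=c$ almost surely, by (B).

\emph{Second case: $q_{13}=c$ almost surely, and
$\PP(q_{34}\ge c-\kappa>q_{14})=0$.} Then $s=3$ and $r=c-\kappa$ satisfy (a)
and (b).

\emph{Third case: $q_{13}=c$ almost surely, and
$\PP(q_{34}\ge c-\kappa>q_{14})>0$.} On the latter event take $s=4$ and
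$r=q_{14}$. By \eqref{near} with $(v,y,z,\eta)=(3,2,4,\kappa)$,
\[
q_{24}\le\alpha+\mu<\beta'<c-\mu\le r ,
\]
and (a) follows. For (b), suppose that $q_{45}\ge r>q_{15}$. If
$q_{25}\le q_{45}$, then \eqref{geom} in $X=\{1,2,4,5\}$, with bound
$q_{45}$, gives $q_{15}=q_{14}=r$. If $q_{25}>q_{45}$, then \eqref{near} with
$(v,y,z,\eta)=(2,4,5,\mu)$ gives $q_{45}\le q_{24}+2\sqrt\mu<r$. Both
conclusions are absurd, and the claim is proved.

On the event just found, put $\eta=\frac19\min(c-r,\,r-q_{2s})^2>0$ and
$z=s+1$. Then
\begin{equation}\label{count}
\one(q_{2z}\ge c-\eta)+\one(q_{sz}\ge r)\le
\one(q_{1z}\ge r)+\one(q_{1z}>c+\eta).
\end{equation}
Indeed, if $q_{1z}>c+\eta$, the right side equals two. If
$q_{1z}\le c+\eta$ and $q_{2z}\ge c-\eta$, then \eqref{near} with $v=2$ and
$y=s$ gives $q_{1z}\ge r>q_{sz}$, and both sides equal one. In the remaining
case \eqref{count} is (b).

Take the conditional expectation of \eqref{count} given $\A_s$, and multiply
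by $s$. By (a), the overlaps already present contribute $1$, $s-2$, $s-1$ and
$0$ to the four terms. So (C) gives
\[
1+\rho([c-\eta,1])+(s-2)+\rho([r,1])\le(s-1)+\rho([r,1])+\rho((c+\eta,1]).
\]
This says that $\rho([c-\eta,c+\eta])=0$, whereas $c\in\supp\rho$ by (A).
Hence no law satisfies (A)--(D), and \eqref{aim} holds for some $S$. We
return to unconditioned overlap matrices and state our main result.

\head{theorem 1} \emph{For every probability measure $\rho$ on $[-1,1]$ and
every $\delta>0$ there is an integer $S=S(\rho,\delta)$ such that every
overlap matrix on at least $S+1$ replicas satisfies}
\[
\PP\big(q_{23}\le\min(q_{12},q_{13})-\delta\big)\le S\,\Delta_S .
\]
\emph{In particular, this probability is zero if \eqref{gg} holds for
$s\le S$.}

\head{proof} Take a finite grid of mesh at most $\delta/2$ in $[-1,1]$. The
event in question is covered by the events $T$ for which $\alpha<\beta$ are
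consecutive grid points. Each of these satisfies \eqref{aim} with some
integer. Since $\Delta_S$ is nondecreasing in $S$, the sum of these integers
will do.\done

The first power of $\Delta_S$ is optimal when $\rho$ is carried by $[0,1]$
and $\delta\le1/2$. With probability $1-\epsilon$ use the Parisi law. With
probability $\epsilon$ sample uniformly from three unit vectors whose scalar
products are $\frac12,\frac12,0$. Then $\Delta_S\le S\epsilon$, while the
probability of a violation is a positive constant times $\epsilon$.

\head{corollary} \emph{Let $\rho$ have finite support. There is $S=S(\rho)$
such that, for each $n\ge S$, the law of an overlap matrix on $n+1$ replicas
is within total variation distance $C(\rho,n)\Delta_n$ of the Parisi law. In
particular, if \eqref{gg} holds for $s\le S$, then the overlaps are almost
surely ultrametric, and any $S+1$ replicas have exactly the Parisi law.}

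\head{proof} Apply Theorem 1 with $\delta$ no larger than any gap of
$\supp\rho$. The complement of the support is a finite union of intervals,
so $\PP(q_{12}\notin\supp\rho)=O(\Delta_1)$. Outside an event of probability
$O(\Delta_n)$, the matrix is therefore ultrametric with off-diagonal entries
in $\supp\rho$.

Let $s\le n$, let $r_1,\ldots,r_s\in\supp\rho$, and let $r_i$ be the largest
of them. In an ultrametric matrix,
\[
q_{j,s+1}\ge r_j\text{ for all }j\le s
\iff q_{i,s+1}\ge r_i\text{ and }q_{ij}\ge r_j\text{ for all }j\le s,\ j\ne i.
\]
The right side involves just one overlap of the added replica. Its joint
probability with any value of the first $s\times s$ block is thus given by
\eqref{gg}, up to $O(\Delta_n)$. For the Parisi law the same formula is
exact. Inclusion--exclusion over the thresholds and induction on $s$ finish
the proof.\done

\section{Extension to finite spin systems}
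In a finite system, self-averaging controls the identities for powers of the
overlap, rather than for intervals. Accordingly, put
\[
\varepsilon_S=\max_{1\le r,s\le S}\EE\Big|\,s\,\EE(q_{1,s+1}^r\mid\A_s)
-\EE q_{12}^r-\sum_{j=2}^sq_{1j}^r\Big| .
\]
Finitely many powers suffice if the two thresholds avoid the support of
$\rho$.

\head{theorem 2} \emph{Let $\alpha<\beta$ lie in
$[-1,1]\setminus\supp\rho$. There is $S=S(\rho,\alpha,\beta)$ with the
following property. If an overlap matrix on at least $S+1$ replicas has
$|\EE q_{12}^r-\int q^r\,d\rho|\le1/S$ for all $r\le S$, then}
\begin{equation}\label{finite}
\PP(T)\le S\Big(\varepsilon_S+\PP\big(\dist(q_{12},\supp\rho)>1/S\big)\Big).
\end{equation}

\head{proof} If $\rho([-1,\alpha])=0$, then $[-1,\alpha]$ is at positive
distance from the support, and \eqref{finite} is immediate for large $S$.
Otherwise, suppose that there is a counterexample for every $S$. Condition
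on $T$ and take a limit as in section two. Both terms in the bracket of
\eqref{finite} are $o(\PP_S(T))$.

By the second term, all overlaps of the limit lie in $\supp\rho$. By the
first term and the hypothesis on moments, \eqref{gg} holds in the limit for
$s\ge3$ when tested against polynomials. Hence it holds for the numerical
values of the overlaps. These values avoid $\alpha$ and $\beta$, so they
determine the labels, and (C) follows. Properties (A), (B) and (D) hold as
before. Section three shows that this is impossible.\done

For example, consider Gibbs weights proportional to
$\exp(H_0+\sum_{r\ge1}\lambda_rH_r)$, with auxiliary interactions of the kind
used in \cite{gg}. Here the $H_r$ are independent centred Gaussian fields
with covariance $Nq^r$. The $\lambda_r$ are nonzero, square summable, and may
depend on $N$. The term $H_0$ is any real Hamiltonian independent of the
$H_r$, for instance a short-range one. For bounded $\A_s$-measurable $F$,
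Gaussian integration by parts gives
\[
\EE\big[F\big(H_r(\sigma^1)-\EE H_r(\sigma^1)\big)\big]
=N\lambda_r\,\EE\Big[F\Big(\EE q_{12}^r+\sum_{j=2}^sq_{1j}^r
-s\,q_{1,s+1}^r\Big)\Big].
\]
Taking the supremum over $|F|\le1$, we obtain
\[
\varepsilon_S\le\max_{r\le S}
\frac{\EE|H_r(\sigma^1)-\EE H_r(\sigma^1)|}{N|\lambda_r|}.
\]
If the law of $q_{12}$ converges weakly to $\rho$, and
$\alpha,\beta\notin\supp\rho$, then \eqref{finite} applies for all large $N$,
with $S$ independent of $N$. It bounds $\PP(T)$ linearly by the fluctuations
of finitely many energies and the probability that a single overlap falls
away from $\supp\rho$.

\section{Overlap distributions with infinite support}
The corollary cannot be extended to continuous replica symmetry breaking,
even for infinite overlap matrices.

\head{theorem 3} \emph{Let $\rho$ be carried by $[0,1]$, and suppose that
$\supp\rho$ has an accumulation point smaller than its maximum. For every
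$S$ there is an infinite overlap matrix which satisfies \eqref{gg} for
$s\le S$ and has $\PP(q_{23}<\min(q_{12},q_{13}))>0$.}

\head{proof} We may take $S\ge2$. Let $c$ be the accumulation point, and let
$t$ and $\varphi$ be as in the introduction. Choose $\theta\in(0,1)$ and
$c_1$ with $c<c_1<\varphi(\theta)$.

We use the following description of $t$, which comes from the Markov
property of the coalescent and its time reversal as a fragmentation
\cite{bs,pit}. The partition $\Pi$ defined by $t_{ij}>\theta$ is obtained by
sampling from Poisson--Dirichlet weights of parameter $\theta$. Given $\Pi$,
the entries between blocks are $\theta$ times an independent copy of $t$,
indexed by the blocks. The entries within the blocks come from further
independent copies of one infinite exchangeable ultrametric array, with
values in $(\theta,1)$.

We first replace the weights by finitely many. Let $\mathcal K$ be the convex
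hull of the laws on partitions of $S+1$ points obtained by sampling from
finite probability vectors. The Poisson--Dirichlet sampling law belongs to
the closure of $\mathcal K$. If it were on the relative boundary, some affine
function, nonnegative and not identically zero on $\mathcal K$, would vanish
at the sampling law of almost every weight sequence. But sampling laws are
continuous for the $\ell^1$ distance between weights. Moreover, by the
stick-breaking construction from independent beta variables, the weights
charge every $\ell^1$ neighbourhood of every finite probability vector. The
function would then vanish on all of $\mathcal K$, a contradiction. So the
law is in the relative interior, and hence in $\mathcal K$.

We can therefore use random weights with at most $K$ nonzero entries, for
some fixed $K$, without changing the law of $\Pi$ on $S+1$ points. Keep the
rest of the construction. This gives an infinite exchangeable ultrametric
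array $\tilde t$, with at most $K$ blocks, which has the same law as $t$ on
$S+1$ replicas.

Put $\eta=(\varphi(\theta)-c_1)/K^2$. Since $c$ is an accumulation point,
there are intervals $I_1<I_2$ in $(0,1)$, of equal positive length, such that
\[
\sup_{I_1}\varphi<\inf_{I_2}\varphi,\qquad \sup_{I_2}\varphi<c_1,\qquad
\sup_{I_2}\varphi-\inf_{I_1}\varphi\le\eta .
\]
Let $\psi$ be $\varphi$ composed with the map that exchanges $I_1$ and $I_2$
by translation. Define $q_{ij}=\psi(\tilde t_{ij})$ and $q_{ii}=1$. The
function $\psi$ sends the uniform law to $\rho$, so \eqref{gg} holds for
$s\le S$. With positive probability $\tilde t_{12}=\tilde t_{13}\in I_1$ and
$\tilde t_{23}\in I_2$, and then $q_{23}<q_{12}=q_{13}$.

It remains to check positivity on every finite set of replicas. Let $B_u$ be
the zero--one matrix of the equivalence relation ``$i=j$ or
$\varphi(\tilde t_{ij})>u$''. Each $B_u$ is positive semidefinite. For
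$c_1<u<\varphi(\theta)$ it has at most $K$ classes, which refine those of
$B_{c_1}$, so $B_u\succeq B_{c_1}/K$ by the Schwarz inequality. Write
$q=\int_0^1B_u\,du+D$. The matrix $D$ vanishes within the classes of
$B_{c_1}$. Between any two classes it is constant, by the ultrametricity of
$\tilde t$, and of modulus at most $\eta$. Hence $D\succeq-K\eta B_{c_1}$,
and
\[
q\succeq\Big(\frac{\varphi(\theta)-c_1}{K}-K\eta\Big)B_{c_1}=0 .
\]
\done

\section{Concluding remarks and outlook}
For a given overlap distribution, the Ghirlanda--Guerra identities exclude
each fixed size of violation of ultrametricity at a finite stage. With
finitely many steps of replica symmetry breaking, a single stage excludes
all violations. When the support contains an interval, small violations can
survive every stage.

Our argument is by compactness and does not estimate $S(\rho,\delta)$. The
smallest sufficient number of replicas would be of interest already for
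three overlap values. We also do not know whether, for exact identities, $S$
can be chosen to depend on $\delta$ alone. The proof needs positive mass both
below $\alpha$ and near the largest overlap of the triangle, and either can
disappear in the limit when $\rho$ is allowed to vary.

\end{document}
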